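# Sharp minimax detection of monotone trends in one or many sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the rows of the mean of a $p\times n$ Gaussian matrix are constant, against the alternative that they are non-increasing, with any number of changepoints at any locations. For $p=1$ this is the classical problem of testing against ordered alternatives, for which only the order of the minimax radius was known. We find the exact asymptotic minimax power as $n\to\infty$, with $p$ arbitrary. At Euclidean distance $\rho$ from the null, it is the power against a Gaussian shift of size $\rho^2\sqrt{c_*/(p\log n)}$, where $c_*=1.785\ldots$ is explicit. A weighted sum of exponentiated CUSUM statistics attains this power, while Bartholomew's likelihood ratio test has efficiency $0.432\ldots$. We also derive sharp detection boundaries when the number of changes, of changing rows, or of change times is small.

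## 1 Introduction

Whether a sequence of means is constant or drifts in one direction is one of the oldest questions of order-restricted inference. Bartholomew (1959) derived the likelihood ratio test for Gaussian data, and Abelson and Tukey (1963) found the linear test with the best worst-case power. A monotone sequence is a sequence with any number of changepoints of one sign, and the question is now often asked of many sequences at once.

1. *Dose response.* Each of $p$ outcomes is measured at $n$ ordered doses. The direction of an effect is known, but the doses at which it appears may differ between outcomes.
2. *Environmental monitoring.* Each of $p$ stations records $n$ successive measurements. A trend may be gradual or consist of several abrupt steps (Brillinger, 1989; Wu et al., 2001).

We observe $X=\theta+E\in\mathbb R^{p\times n}$, where $E$ has independent standard Gaussian entries, and test

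$$H_0:\ \text{every row of }\theta\text{ is constant},$$
$$H_1:\ \text{every row of }\theta\text{ is non-increasing, and }\sum_{j,t}(\theta_{jt}-\bar\theta_j)^2\ge\rho^2 .$$

Xiang and Gao (2024) derived sharp detection boundaries in this model when a sparse set of rows changes once, at a common time. They found that the direction of the change matters only for dense signals, and that allowing a second change of arbitrary sign replaces $\log\log n$ by $\log n$. Their analysis covers a bounded number of aligned changes, ties $n$ to $p$ by a calibration, and places a minimum signal requirement on each non-null row. We study one-sided changes without these restrictions.

Define

$$c(z):=\frac{2}{z^2}\int_0^z\frac{e^v-1}{v}\,dv=\frac1{z^2}\int_{\mathbb R}\big(e^{ze^{-|u|}}-1\big)du,\qquad z>0.\tag{1}$$

This function is strictly convex, with minimum $c_*=1.785\ldots$ at $z_*=2.493\ldots$. Our main result is that, as $n\to\infty$ with $p\ge1$ arbitrary, the largest power that a test of level $\alpha$ can guarantee over $H_1$ is

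$$\Phi\left(\rho^2\sqrt{\frac{c_*}{p\log n}}-\bar\Phi^{-1}(\alpha)\right)+o(1).\tag{2}$$

One statistic, computable in $O(pn)$ operations, attains (2) for all $\rho$ and $\alpha$. The least favorable trends are random staircases whose steps all have standardized height $\sqrt{z_*}$. To our knowledge, neither (2) nor an asymptotically minimax test was known, even for $p=1$.

The main difficulty is that the steps of a monotone sequence are positively correlated, so the distance to the null is not a sum of contributions from separate steps. We resolve this with a sharp inequality (Lemma B.1), which shows that no arrangement of steps hides better than isolated steps of equal height.

### 1.1 Related literature in changepoint detection

Liu et al. (2021) found the minimax rate for one sparse aligned change, and its constant in the dense two-sided case. Chan and Walther (2015) and Xiang and Gao (2024) obtained detection boundaries for aligned signals under polynomial sparsity. For multiple changes, Verzelen et al. (2023) and Pilliat et al. (2023) determine when an individual change can be found. In (2), by contrast, evidence is pooled over many changes, none of which is detectable alone. Gao et al. (2020) showed that the iterated logarithm governs the estimation of monotone piecewise constant sequences.

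#### 1.1.1 Organization of the paper

Section 2 states the results and Section 3 compares them with earlier work. Section 4 explains the main calculations. Appendix A contains the proofs and Appendix B the technical lemmas.

#### 1.1.2 Notation

Throughout,
$$M:=\log n,\qquad N:=p\log n .$$
Limits are taken as $n\to\infty$, and $p$ and the sparsity parameters may depend on $n$ in any way. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The letter $Z$ denotes a standard Gaussian variable or vector, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. Tests may be randomized. All our statistics are unchanged when a constant is added to a row, so we take the rows $\theta_{j:}$ to be centered. The Frobenius norm $\|\theta\|$ is then the distance to the null.

## 2 Main results

A *change* is a pair $(j,t)$ with $\theta_{jt}\ne\theta_{j,t+1}$. Let $\Theta_0$ be the set of matrices with no changes. Let $\Theta_1^{\rm 1\text{-}side}(\rho,k,s,K)$ be the set of matrices with non-increasing rows and $\|\theta\|\ge\rho$ that have

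- at most $k$ changes in total,
- at most $s\le p$ rows containing a change,
- at most $K\le n-1$ times at which some row changes.

We call $k$, $s$ or $K$ *unrestricted* if it equals $p(n-1)$, $p$ or $n-1$, respectively. The worst-case power of a test is the infimum of its power over the alternative. The minimax testing error is

$$\mathcal R_{\rm 1\text{-}side}:=\inf_{\varphi}\Big[\sup_{\theta\in\Theta_0}\mathbb E_\theta\varphi+\sup_{\theta\in\Theta_1^{\rm 1\text{-}side}(\rho,k,s,K)}\mathbb E_\theta(1-\varphi)\Big].$$

### 2.1 One-sided changepoints

For $1\le t\le n-1$, define the CUSUM contrasts

$$Y_{jt}:=\sqrt{\frac{t(n-t)}n}\Big(\frac1t\sum_{i\le t}X_{ji}-\frac1{n-t}\sum_{i>t}X_{ji}\Big).$$

Put $w_t:=n/\{2t(n-t)\}$ for $2\le t\le n-2$, and $w_1=w_{n-1}:=W$, where $W=\log\log n$ unless stated otherwise. Our test statistic is

$$T_z:=\frac1{z\sqrt{c(z)N}}\sum_{j=1}^p\sum_{t=1}^{n-1}w_t\big(e^{\sqrt z\,Y_{jt}-z/2}-1\big).\tag{3}$$

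**Theorem 2.1.** *Suppose that $\rho^2/\sqrt N\to r\in(0,\infty)$, that $k/\sqrt N\to\kappa\in(0,\infty]$, and that one of the following holds:*

- *(T) $s$ is unrestricted and $K^2/\log n\to\infty$;*
- *(R) $K$ is unrestricted and $s^2/p\to\infty$.*

*Put $z:=\max(z_*,r/\kappa)$ and $d:=r\sqrt{c(z)}$, and let $\alpha\in(0,1)$.*

1. *(Lower Bound) Every sequence of tests of asymptotic level $\alpha$ has worst-case power at most $\Phi(d-\bar\Phi^{-1}(\alpha))+o(1)$.*
2. *(Upper Bound) The test that rejects when $T_z>\bar\Phi^{-1}(\alpha)$ has asymptotic level $\alpha$ and worst-case power at least $\Phi(d-\bar\Phi^{-1}(\alpha))-o(1)$.*

*Consequently $\mathcal R_{\rm 1\text{-}side}\to2\bar\Phi(d/2)$.*

With $k,s,K$ all unrestricted, this is (2), and the optimal statistic is $T_{z_*}$. The theorem also shows how little of the alternative is needed to make the problem this hard. It does not help to know that the changes are aligned at $K\gg\sqrt{\log n}$ common times. Nor does it help to know that only $s\gg\sqrt p$ rows change.

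### 2.2 Sparse changepoints

Below these square-root levels, the smooth power curve gives way to a phase transition. For $1\le q\le\sqrt U$, define

$$\mu(U,q)^2:=\begin{cases}\log(U/q^2), & q\ge U^{1/4},\\[2pt] 2\big(\sqrt{\log U}-\sqrt{\log q}\big)^2, & q\le U^{1/4}.\end{cases}\tag{4}$$

We consider three settings. In each, one of $k,s,K$ equals $q$ and the other two are unrestricted. Write $\mu=\mu(U,q)$, and let $c_0:=\min_{z>0}(e^z-1)/z^2=1.544\ldots$, with minimizer $z_0$.

| Setting | $q$ | $U$ | $D$ | Boundary $\rho_*^2$ |
|---|---|---|---|---|
| few changes | $k$ | $p\log n$ | $0$ | $k\mu^2$ |
| few rows | $s$ | $p$ | $\log n$ | $s\big(\mu^2+\mu\sqrt{(\log n)/c_*}\big)$ |
| few times | $K$ | $\log n$ | $p$ | $K\big(\mu^2+\mu\sqrt{p/c_0}\big)$ |

**Theorem 2.2.** *In any of the three settings, suppose that $q^2=o(U)$ and that $D/\mu^2$ tends to $0$ or to $\infty$. Let $\varepsilon\in(0,1)$.*

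1. *(Lower Bound) If $\rho\le(1-\varepsilon)\rho_*$, then $\mathcal R_{\rm 1\text{-}side}\to1$.*
2. *(Upper Bound) If $\rho\ge(1+\varepsilon)\rho_*$, then $\mathcal R_{\rm 1\text{-}side}\to0$.*

*Without the assumption on $D/\mu^2$, part 1 holds with $\sqrt q\,\mu$ in place of $\rho_*$, and part 2 holds with $\sqrt q(\mu+\sqrt D)$. For few changes with $k\le p$, part 1 holds even if exactly $k$ rows change, once each and with equal norms $\|\theta_{j:}\|$.*

For few changes, the assumption on $D/\mu^2$ is vacuous. In the other two settings, when $D\asymp\mu^2$, the theorem gives the order of the boundary but not its constant. We do not treat simultaneous restrictions on rows and times, which lead to submatrix detection (Butucea and Ingster, 2013; Knight and Chhor, 2026).

### 2.3 Two-sided changepoints

In the two-sided problem each row is monotone, in an unknown direction that may vary between rows.

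**Theorem 2.3.** *Consider the two-sided problem.*

1. *Let $k$ and $K$ be unrestricted, $s^2/p\to\infty$ and $\rho^2/\sqrt N\to r\in(0,\infty)$. The conclusions of Theorem 2.1 hold with $d=r/\sqrt2$ and with the statistic $(2N)^{-1/2}\sum_{j,t}w_t(Y_{jt}^2-1)$.*
2. *Theorem 2.2 holds unchanged for few changes and for few rows.*

Thus, for dense signals in many sequences, knowing the direction is worth a factor $\sqrt{2c_*}\approx1.89$ in $\rho^2$.

## 3 Connections to related works

### 3.1 Related literature in order-restricted testing

The closest result is due to Wei et al. (2019). For $p=1$, they proved that the minimax radius satisfies $\rho^2\asymp\sqrt{\log n}$ and that the likelihood ratio test attains this rate. Han et al. (2022) gave a general asymptotic power formula for that test. These results leave open whether it is efficient.

Let $\Pi$ be the projection onto the cone of centered non-increasing vectors in $\mathbb R^n$. The likelihood ratio statistic is $\bar\chi^2:=\sum_j\|\Pi X_{j:}\|^2$.

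**Proposition 3.1.** *Let $k,s,K$ be unrestricted and $\rho^2/\sqrt N\to r\in(0,\infty)$. The worst-case power of the level $\alpha$ likelihood ratio test tends to $\Phi(r/\sqrt3-\bar\Phi^{-1}(\alpha))$.*

Replicating the data multiplies $\rho^2$ by the number of replicates. The minimax efficiency of the likelihood ratio test is therefore $(3c_*)^{-1/2}=0.432\ldots$. At level $0.05$, when $T_{z_*}$ guarantees limiting power $0.90$, the likelihood ratio test guarantees $0.35$. These are limits as $\log n\to\infty$, and we make no claim about small $n$.

### 3.2 Connection to the Ingster–Donoho–Jin boundary

Formula (4) is the boundary of Ingster (1997) and Donoho and Jin (2004) for $q$ non-null means among $U$ independent ones. For few changes, Theorem 2.2 says that the changepoint problem has this boundary in dimension $p\log n$, including the constant.

The other two boundaries have the order familiar from group-sparse detection (Kotekal and Gao, 2023), with $D$ as the group size. For independent coordinates, exact Gaussian asymptotics based on sparse priors and exponential statistics were developed by Ingster and Suslina (2003). The constant $c_0$ is of that type. The constant $c_*$ reflects the dependence between contrasts.

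### 3.3 Connection to Xiang and Gao (2024)

Xiang and Gao attribute their triple-logarithmic calibration to the presence of only one changepoint. Theorem 2.2 shows that the iterated logarithm survives many changes, provided they share a sign. Indeed, $\mu(\log n,K)^2\asymp\log\log n$ for all $K\le(\log n)^{1/2-\varepsilon}$. For $K=1$ and $\log\log n=o(p)$, the boundary is $\rho_*^2\sim\sqrt{2/c_0}\sqrt{p\log\log n}$. The two-sided counterpart is $2\sqrt{p\log\log n}$ (Liu et al., 2021).

The theorem also measures the value of alignment. Take the calibration $\log\log n\sim a\log p$ and $s\sim p^{1-\beta}$, and let each of $s$ rows change once, at its own time. The squared boundary per row is

$$\mu(N,s)^2\sim\begin{cases}\big(a-(1-2\beta)\big)\log p, & 1-2\beta<a\le3-4\beta,\\[2pt] 2\big(\sqrt{1+a}-\sqrt{1-\beta}\big)^2\log p, & a>3-4\beta.\end{cases}$$

This is continuous at $\beta=1$, where it equals the value $2(1+a)\log p$ of Xiang and Gao. Their aligned boundary does not depend on $a$ for $1/2<\beta<1$, and jumps at $\beta=1$. That jump is thus an effect of alignment.

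## 4 Overview of calculations

Let $e_t\in\mathbb R^n$ be the unit vector with $Y_{jt}=\langle X_{j:},e_t\rangle$, and put $u_t:=\frac12\log\frac t{n-t}$. Direct calculation gives

$$\langle e_t,e_{t'}\rangle=e^{-|u_t-u_{t'}|}.\tag{5}$$

This is the time change of Anderson and Darling (1952). Under the null, each row of contrasts samples a stationary Ornstein–Uhlenbeck process on an interval of length $\log(n-1)$.

The *strength* of a change is $m_{jt}:=\sqrt{t(n-t)/n}\,(\theta_{jt}-\theta_{j,t+1})$, so that $\theta_{j:}=\sum_tm_{jt}e_t$. A row is non-increasing exactly when all its strengths are non-negative. Defining $g_j(u):=\sum_tm_{jt}e^{-|u-u_t|}$, we have

$$Y_{jt}\sim N(g_j(u_t),1),\qquad\|\theta\|^2=\sum_{j,t}m_{jt}\,g_j(u_t)\ge\sum_{j,t}m_{jt}^2,\tag{6}$$

where the inequality holds for monotone rows.

### 4.1 Upper bound

Let $\lambda=\sqrt z$. The weights $w_t$ approximate $du$, and the end weights $W$ compensate for the part of the line beyond the data. The mean of $T_z$ is therefore governed by $\sum_j\int(e^{\lambda g_j}-1)\,du$. Lemma B.1 gives

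$$\sum_j\int_{\mathbb R}\big(e^{\lambda g_j(u)}-1\big)du\ \ge\ \lambda^2c_*\|\theta\|^2\tag{7}$$

for all non-increasing rows, with equality for a single change of strength $z_*/\lambda$. Monotonicity enters through the pointwise bound $|g_j'|\le g_j$.

The null variance of the double sum in (3) is asymptotic to $Nz^2c(z)$. At $z=z_*$, (7) therefore gives the shift in (2). We control fluctuations by replacing the exponential with a function whose second derivative is bounded. In the sparse settings, we compute such statistics for each row or time and count exceedances at several thresholds, as in Higher Criticism.

### 4.2 Lower bound

The prior scatters about $\rho^2/z$ changes of strength $\sqrt z$, uniformly over the rows and over the $u$ scale. Its log-likelihood ratio is asymptotically normal with variance $\rho^4c(z)/N$, which is smallest at $z_*$.

Geometric grids of locations appear in the lower bounds of Wei et al. (2019), Liu et al. (2021) and Xiang and Gao (2024). A grid coarse enough to make the contrasts nearly independent would lose the constant here. We instead use all locations inside long blocks, and remove the dependence between blocks by passing to a more informative experiment.

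## A Proofs

**Organization of the proofs.** Sections A.1 and A.2 prove Theorem 2.1 and part 1 of Theorem 2.3. Sections A.3 and A.4 prove Theorem 2.2. The upper bounds for few changes and few rows are proved for the two-sided problem, which gives part 2 of Theorem 2.3.

We use *Gebelein's inequality*: if $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $xI$, $0\le x\le1$, then any two square-integrable functions of $Z$ and of $Z'$ have correlation at most $x$ in absolute value. In the lower bounds, it suffices that the prior lies in the alternative with probability tending to one.

### A.1 Lower Bounds for Theorems 2.1 and 2.3

**The decoupled experiment.** Fix $\eta\in(0,1)$. Define $R$ by $2/(e^R-1)=\eta$ and put $\ell:=R/\eta$. Pack intervals of length $\ell$, separated by gaps of length $R$, into $[u_{\lceil M\rceil},u_{n-\lceil M\rceil}]$. Their number is
$$B\sim\frac{M}{(1+\eta)\ell}.$$
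The $b$th *block* $\mathcal T_b$ is the set of $t$ with $u_t$ in the $b$th interval. A *cell* is a pair $(j,b)$ of a row and a block.

Our priors place changes only in the blocks. By Lemma B.4, we may then work in the following more informative experiment. The cells are independent, and cell $(j,b)$ shows the contrasts $(Y_{jt})_{t\in\mathcal T_b}$ generated by its own changes alone, with their strengths multiplied by $\sqrt{1+\eta}$.

Given $z'>0$, an *active* cell contains one change, of strength $\sqrt{z'/(1+\eta)}$. By (6), a matrix with $J$ active cells satisfies

$$\|\theta\|^2\ge Jz'/(1+\eta).\tag{8}$$

If the change is at $t$, the likelihood ratio of the cell is $1+\zeta_{jt}$, where $\zeta_{jt}:=e^{\sqrt{z'}Y_{jt}-z'/2}-1$. Unless stated otherwise, $t$ is drawn from $\mathcal T_b$ with probabilities proportional to $w_t$. Let $\bar\zeta_{jb}$ be the resulting average of $\zeta_{jt}$.

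Within the blocks, consecutive $u_t$ differ by $w_t(1+o(1))=O(1/M)$, so the location is asymptotically uniform on the $u$ scale. For fixed $z'$, (5) and (1) give, uniformly in $b$,

$$\mathbb E_0\bar\zeta_{jb}^2\to v:=\frac1{\ell^2}\iint_{[0,\ell]^2}\big(e^{z'e^{-|u-u'|}}-1\big)du\,du'\le\frac{z'^2c(z')}\ell.\tag{9}$$

**The prior.** Take $z':=(1+\eta)^3z$, $\bar J:=\rho^2/\{(1+\eta)z\}$ and $\pi:=\bar J/(pB)$. Group the cells into $U$ *units* of $H$ cells each. Under (R), the units are the rows and $q:=s$. Under (T), the units are the blocks and $q:=K$.

Switch each unit on independently with probability $\omega:=\frac12\min(1,q/U)$. In a unit that is on, activate each cell independently with probability $\pi/\omega$. Under (T), all active cells of a block share one random location. In both cases $U\omega^2\to\infty$ and $UH\pi^2\asymp1$. Hence

$$\Delta:=H(\pi/\omega)^2\asymp(U\omega^2)^{-1}\to0,$$

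and in particular $\pi/\omega\le1$ eventually.

With probability tending to one, at most $q$ units are on. The number $J$ of active cells has mean $\bar J\to\infty$ and variance at most $\bar J+\bar J^2/(U\omega)$, so $J/\bar J\to1$ in probability. Since $z\ge r/\kappa$, we have $J\le k$ with probability tending to one. By (8), the same is true of $\|\theta\|\ge\rho$.

**The likelihood ratio.** It equals $\Lambda=\prod_{i\le U}(1+V_i)$, where $V_i$ is the average over locations of

$$\omega\Big\{\prod_{\text{cells of unit }i}\Big(1+\frac\pi\omega\zeta\Big)-1\Big\}.$$

Under the null, the $V_i$ are independent and centered. Write $V_i=V_i'+V_i''$, where $V_i':=\pi\sum_{\text{cells of unit }i}\bar\zeta$ is the linear term.

For fixed locations, the products of the $\zeta$ over distinct sets of cells are orthogonal. By Jensen's inequality,

$$\sum_i\mathbb E_0V_i''^2\le U\omega^2\sum_{h\ge2}\frac{\{\Delta(e^{z'}-1)\}^h}{h!}=O(\Delta)\to0 .$$

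The $\bar\zeta$ are independent and centered, with bounded fourth moments. Hence $\sum_i\mathbb E_0V_i'^4=O(UH^2\pi^4)=O(1/U)\to0$. By (9),

$$\sum_i\mathbb E_0V_i'^2\to d_\eta^2:=\frac{r^2\ell v}{(1+\eta)z^2}\le(1+\eta)^5r^2c(z').$$

The $V_i$ therefore satisfy Lindeberg's condition. It follows that $\sum V_i\Rightarrow N(0,d_\eta^2)$, and that $\sum V_i^2\to d_\eta^2$ and $\max|V_i|\to0$ in probability. Thus $\log\Lambda\Rightarrow N(-d_\eta^2/2,d_\eta^2)$ under the null.

By the Neyman–Pearson lemma and Le Cam's third lemma, every test of asymptotic level $\alpha$ has average power at most $\Phi(d_\eta-\bar\Phi^{-1}(\alpha))+o(1)$. Letting $\eta\to0$ proves part 1 of Theorem 2.1.

**The two-sided case.** Use the prior for (R) with any fixed $z>0$, and multiply each row by an independent random sign. Now $V_i$ is also averaged over the sign. The bound on $V_i''$ is unchanged. In $V_i'$, the variable $\zeta_{jt}$ is replaced by $e^{-z'/2}\cosh(\sqrt{z'}Y_{jt})-1$. Accordingly, $c(z')$ is replaced by

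$$\frac1{z'^2}\int_{\mathbb R}\big(\cosh(z'e^{-|u|})-1\big)du,$$

which tends to $1/2$ as $z'\to0$. Let $\eta\to0$ and $z\to0$. ∎

### A.2 Upper Bounds for Theorems 2.1 and 2.3

For later use, Steps 1–3 allow any end weight with $W\to\infty$ and $W^2=o(M)$.

For a non-constant $h$ with $\mathbb Eh(Z)^2<\infty$, let $\Gamma_h(x)$ be the covariance of $h(Z)$ and $h(Z')$ when $Z,Z'$ have correlation $x$. Define

$$\sigma_h^2:=\int_{\mathbb R}\Gamma_h(e^{-|u|})\,du,\qquad S_h:=\frac1{\sigma_h\sqrt N}\sum_{j,t}w_t\{h(Y_{jt})-\mathbb Eh(Z)\}.$$

The Hermite expansion shows that $\Gamma_h$ is continuous, with $0<\Gamma_h(x)\le x\operatorname{Var}h(Z)$ on $(0,1]$. Hence $\sigma_h^2\le2\operatorname{Var}h(Z)$, and Lemma B.2 gives $\operatorname{Var}_0S_h\to1$. For $f(y):=e^{\lambda y-z/2}$ with $\lambda=\sqrt z$, we have $\sigma_f^2=z^2c(z)$ and $S_f=T_z$. For $h(y)=y^2$, we have $\sigma_h^2=2$.

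**Step 1: truncation.** Let $f_A$ equal $f$ on $(-\infty,A]$, and equal the quadratic Taylor polynomial of $f$ at $A$ on $[A,\infty)$. Then $f_A''(y)=f''(\min(y,A))$ is positive, bounded and non-decreasing. Also $0<f_A'\uparrow f'$ as $A\to\infty$. By dominated convergence, $\operatorname{Var}(f-f_A)(Z)\to0$. Since $h\mapsto\sigma_h$ is a seminorm, $\sigma_{f-f_A}\to0$ and $\sigma_{f_A}\to\sigma_f$.

**Step 2: the mean.** Put $F_A(x):=\mathbb Ef_A(x+Z)-\mathbb Ef_A(Z)$. This function satisfies the assumptions of Lemma B.1. Let $\psi_A$ be the function $\psi$ defined there.

On $[0,\infty)$, $F_A''$ lies between two positive constants, so $xF_A'(x)\le C_AF_A(x)$. Since $|g_j'|\le g_j$, the function $\log F_A(g_j)$ is $C_A$-Lipschitz for each non-null row. Convexity gives $F_A(e^{-v}x)\le e^{-v}F_A(x)$ for $v\ge0$. Thus part 1 of Lemma B.2 applies to $F_A(g_j)$. Together with Lemma B.1, it gives

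$$\mathbb E_\theta S_{f_A}\ge(1-o(1))\,\frac{2\psi_A(x_\theta)}{x_\theta}\,\frac{\|\theta\|^2}{\sigma_{f_A}\sqrt N},$$

uniformly over non-null $\theta$ with non-increasing rows. Here $x_\theta$ is as in Lemma B.1.

As $A\to\infty$, the function $2\psi_A(x)/x$ increases to $z\,c(\lambda x)$. By Dini's theorem, the convergence is uniform on compact subsets of $(0,\infty)$. The sublevel sets of $2\psi_A(x)/x$ are intervals because $\psi_A$ is convex, and the limit tends to infinity at $0$ and at $\infty$. So the infimum over $x>x_0$ is eventually confined to a fixed compact set, and it converges to the infimum of the limit.

Hence, given $\delta>0$ and $x_0\ge0$, for all large $A$ and then all large $n$,

$$\mathbb E_\theta S_{f_A}\ge(1-\delta)\,\frac{\inf_{x>x_0}c(\lambda x)}{\sqrt{c(z)}}\,\frac{\|\theta\|^2}{\sqrt N}\qquad\text{whenever }x_\theta>x_0.\tag{10}$$

**Step 3: fluctuations.** Let $h$ be $f_A$ or $y^2$. By part 2 of Lemma B.2, the Hessian of $S_h$ as a function of $X$ has operator norm at most $L=O(W/\sqrt N)$. By part 3,

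$$\mathbb E_0\|\nabla S_h\|^2\le\frac{p\,\mathbb Eh'(Z)^2}{\sigma_h^2N}\sum_{t,t'}w_tw_{t'}e^{-|u_t-u_{t'}|}=O(1).$$

Moreover, $\|\nabla S_h(\theta+E)-\nabla S_h(E)\|\le L\|\theta\|$. By the Gaussian Poincaré inequality, $S_h(\theta+E)-S_h(E)$ has standard deviation at most $L\|\theta\|$.

Suppose that $x_n\ge1$ and $W^2x_n=o(\sqrt N)$, and let $\|\theta\|^2=O(x_n\sqrt N)$. Then $L\|\theta\|\to0$ and $Lx_n\to0$. Therefore $\operatorname{Var}_\theta S_h\to1$ and $\mathbb E_\theta\|\nabla S_h\|^2=O(1)$. Lemma B.3 now gives

$$\log\mathbb E_\theta e^{\xi(S_h-\mathbb E_\theta S_h)}=(1+o(1))\,\xi^2/2\qquad\text{for }|\xi|=O(x_n).$$

Convergence of moment generating functions and the Gärtner–Ellis theorem yield

$$S_h-\mathbb E_\theta S_h\Rightarrow N(0,1),\qquad\mathbb P_\theta(S_h-\mathbb E_\theta S_h>y)=e^{-(1+o(1))y^2/2},\tag{11}$$

whenever $y\to\infty$ and $y=O(x_n)$. These statements hold along every such sequence of $\theta$, and hence uniformly.

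**Step 4: conclusion.** The statistic $T_z(a\theta+E)$ is non-decreasing in $a\ge0$, so we may assume $\|\theta\|=\rho$.

If $z=z_*$, use (10) with $x_0=0$. If $z=r/\kappa>z_*$, then $x_\theta\ge\rho/\sqrt k\to\lambda$. In that case use (10) with $x_0$ close to $\lambda$ from below, noting that $c$ increases on $[z_*,\infty)$. In both cases, for every $\delta>0$, we get $\mathbb E_\theta S_{f_A}\ge d-\delta$ for large $A$ and then large $n$.

Since $f-f_A$ is non-decreasing and $g_j\ge0$,

$$\sigma_fT_z(\theta+E)\ge\sigma_{f_A}S_{f_A}(\theta+E)+\sigma_{f-f_A}S_{f-f_A}(E),$$

with equality at $\theta=0$. The last term is centered, and its limiting variance tends to zero as $A\to\infty$. Apply (11) with $x_n=1$ and let $A\to\infty$. This shows that $T_z\Rightarrow N(0,1)$ under the null and that, for every $\tau$,
$$\liminf_n\ \inf_\theta\ \mathbb P_\theta(T_z>\tau)\ge\Phi(d-\tau).$$
Part 2 of Theorem 2.1 follows. Minimizing $\bar\Phi(\tau)+\bar\Phi(d-\tau)$ over $\tau$ gives the limit of $\mathcal R_{\rm 1\text{-}side}$.

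For the two-sided problem, take $h(y)=y^2$. The acceptance region is symmetric and convex, so Anderson's inequality again reduces the problem to $\|\theta\|=\rho$. The mean of $S_h$ does not depend on the signs of the rows. Lemmas B.1 and B.2 with $F(x)=x^2$ and $\psi(x)=x/2$ give $\mathbb E_\theta S_h\ge(1-o(1))\rho^2/\sqrt{2N}$. Now apply (11). ∎

### A.3 Lower Bound for Theorem 2.2

We use the decoupled experiment of Section A.1 and Lemma B.6.

**The bound $\sqrt q\,\mu$.** Let a unit be a single cell, and take $z'=(1-\eta)^2\mu^2$. By Jensen's inequality, the likelihood ratio of an active cell has $\gamma$th null moment at most $e^{\gamma(\gamma-1)z'/2}$.

For few changes, use all cells. For few rows, use the first block of each row. For few times, use the blocks of the first row. In each case the number of units is of order $U$. Split them into $q$ groups of equal size, discarding any remainder, and activate one random unit per group.

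By Lemma B.6, the total variation distance from the null tends to zero. By (8), $\|\theta\|^2\ge q(1-\eta)^2\mu^2/(1+\eta)$. Choosing $\eta$ small proves the bound, which gives part 1 when $D=o(\mu^2)$. For few changes with $k\le p$, let each group consist of the cells of $\lfloor p/k\rfloor$ rows. Then exactly $k$ rows change, once each and with equal strengths.

**The case $\mu^2=o(D)$.** We now use larger units, each consisting of $H$ cells.

- For few rows, a unit is a row and $H=B$. Take $z'=z_*$ and $\bar c=c_*$, with $v$ as in (9).
- For few times, a unit is a block and $H=p$. Use one fixed location in each block. Take $z'=z_0$, $\bar c=c_0$ and $v=e^{z_0}-1=z_0^2c_0$.

In both cases,
$$\frac Hv\ge\frac{(1-o(1))D}{(1+\eta)z'^2\bar c}.$$
Form $q$ groups of units as before and select one random unit per group. In a selected unit, activate each cell independently with probability $\pi:=(1-\eta)\mu/\sqrt{Hv}\to0$.

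For $x\ge-\pi$ and $1<\gamma\le2$, Taylor's theorem gives
$$(1+x)^\gamma\le1+\gamma x+\frac{\gamma(\gamma-1)}{2(1-\pi)}x^2.$$
The likelihood ratio $\Lambda_i$ of a selected unit is a product over its cells. Hence

$$\log\mathbb E_0\Lambda_i^\gamma\le\frac{\gamma(\gamma-1)}2(1+o(1))H\pi^2v=\frac{\gamma(\gamma-1)}2(1+o(1))(1-\eta)^2\mu^2,$$

and Lemma B.6 applies.

The number of active cells is binomial with mean $qH\pi\to\infty$. By (8), with probability tending to one,

$$\|\theta\|^2\ge(1-o(1))\frac{1-\eta}{(1+\eta)^{3/2}}\,q\mu\sqrt{D/\bar c}.$$

Since $\rho_*^2\sim q\mu\sqrt{D/\bar c}$, choosing $\eta$ small completes the proof. ∎

### A.4 Upper Bound for Theorem 2.2

Fix $\delta\in(0,1)$. Partition $\mathbb R$ into intervals of length $\delta$. From each interval containing some $u_t$, choose one such $t$ as a *grid time*. The number of grid times is of order $M$.

If the grid time $t$ represents the interval $\mathcal I$, then every monotone row satisfies

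$$\sum_{t':\,u_{t'}\in\mathcal I}m_{jt'}g_j(u_{t'})\le e^\delta|g_j(u_t)|\sum_{t':\,u_{t'}\in\mathcal I}|m_{jt'}|\le e^{2\delta}g_j(u_t)^2.\tag{12}$$

Define units $i$, energies $\mathcal E_i$ and statistics $S_i$ as follows.

| Setting | Unit | $\mathcal E_i$ | $S_i+\sqrt D$ |
|---|---|---|---|
| few changes | row $j$ and grid time $t$ | $g_j(u_t)^2$ | $\lvert Y_{jt}\rvert$ |
| few rows | row $j$ | $\lVert\theta_{j:}\rVert^2$ | $\max_\pm\lVert\Pi(\pm X_{j:})\rVert$ |
| few times | grid time $t$ | $\sum_jg_j(u_t)^2$ | $(\sum_jY_{jt}^2)^{1/2}$ |

The number of units is of order $U$. By Lemma B.5, we may redefine $U$ to be this number. Put $\mu_l:=\mu(U,l)$. Let $I$ be the set of units that contain a change, where a grid time stands for its interval. Then $|I|\le q$, and (6) and (12) give

$$\|\theta\|^2\le e^{2\delta}\sum_{i\in I}\mathcal E_i.\tag{13}$$

Write $\mathcal E_{(1)}\ge\dots\ge\mathcal E_{(q)}$ for the energies of the units in $I$, padded with zeros.

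**First test.** We check the conditions of Lemma B.7. The variance bound in (a) follows from the independence of the rows and Gebelein's inequality, because $\sum_{t'}e^{-|u_t-u_{t'}|}$ is bounded when $t'$ runs over the grid times. The comparison in (a) holds because non-central chi-squared variables dominate central ones. For few rows, the units outside $I$ are simply null.

Both $\|\Pi x\|$ and $\|x\|$ are 1-Lipschitz, and $\mathbb E\|\Pi Z\|^2\le M$ (see Section A.5). Gaussian concentration therefore gives $\mathbb P_0(S_i>\tau)\le2e^{-\tau^2/2}$ in all three settings. Taking the inner product with the direction of the mean gives $S_i\ge\sqrt{\mathcal E_i}-\sqrt D+Z$. So (b) holds with $d_i=(\sqrt{\mathcal E_i}-\sqrt D)_+$ and $l_0=1$.

The resulting test has vanishing errors, uniformly over all alternatives except those satisfying

$$\sqrt{\mathcal E_{(l)}}\le(1+4\delta)\mu_l+\sqrt D\qquad\text{for all }l\le q.\tag{14}$$

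By (13) and Lemma B.5, (14) implies $\|\theta\|\le e^\delta\sqrt q\,\{(1+4\delta)(\mu+2)+\sqrt D\}$. Choosing $\delta$ small proves the bound $\sqrt q(\mu+\sqrt D)$, which gives part 2 when $D=o(\mu^2)$.

**Second test.** Suppose $\mu^2=o(D)$ and put $l_0:=\lceil q/D\rceil$. By Lemma B.5, $\mu_{l_0}\le\mu+2\sqrt{\log D}=o(\sqrt D)$.

For few rows, let $S$ be the one-row version of $S_{f_A}$, with $z=z_*$ and $W=(\sqrt M/\mu_{l_0})^{1/3}$. Use $S_j:=\max_\pm S(\pm X_{j:})$. For large $A$ and the correct sign, (10) shows that $S$ has mean at least $(1-\delta)\sqrt{c_*/D}\,\mathcal E_j$. Also, (11) holds with $x_n=\mu_{l_0}$.

For few times, take $z=z_0$ and
$$S_t:=\{p\operatorname{Var}f_A(Z)\}^{-1/2}\sum_j\{f_A(Y_{jt})-\mathbb Ef_A(Z)\}.$$
The function $F_A(x)/x=\int_0^1F_A'(ax)\,da$ is convex. The argument of Step 2 thus gives $\inf_xF_A(x)/x^2\to z_0c_0$, while $\operatorname{Var}f_A(Z)\to z_0^2c_0$. For large $A$, the mean of $S_t$ is therefore at least $(1-\delta)\sqrt{c_0/D}\,\mathcal E_t$. As a function of $(Y_{jt})_{j\le p}$, the statistic has Hessian of norm $O(p^{-1/2})$, and $\mathbb E_0\|\nabla S_t\|^2=O(1)$. Step 3 and (11) then hold with $(N,W,\|\theta\|^2)$ replaced by $(p,1,\mathcal E_t)$ and with $x_n=\mu_{l_0}$.

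Both $S$ and $S_t$ increase when a one-sided signal is scaled up. Hence (a) holds as before. In checking (b), we may scale the signal down until $\mathcal E_i=O(\mu_{l_0}\sqrt D)$. Then (11) gives (b) with $d_i=(1-\delta)\sqrt{\bar c/D}\,\mathcal E_i$, where $\bar c$ is $c_*$ or $c_0$.

Reject if either test rejects. The errors vanish uniformly, except for alternatives that satisfy both (14) and

$$\mathcal E_{(l)}\le\frac{1+4\delta}{1-\delta}\,\mu_l\sqrt{D/\bar c}\qquad\text{for }l_0\le l\le q .$$

For these alternatives, (14) and Lemma B.5 give $\sum_{l<l_0}\mathcal E_{(l)}=O((l_0-1)D)=O(q)$. By (13),

$$\|\theta\|^2\le e^{2\delta}\,\frac{1+4\delta}{1-\delta}\,q(\mu+2)\sqrt{D/\bar c}+O(q).$$

For small $\delta$ and large $n$, this is less than $(1+\varepsilon)^2\rho_*^2$. ∎

### A.5 Proof of Proposition 3.1

The law of $\|\Pi Z\|^2$ is $\chi^2_V$, where $V$ is a sum of independent Bernoulli$(1/i)$ variables, $2\le i\le n$ (Barlow et al., 1972, Chapter 3). In particular, $\mathbb E\|\Pi Z\|^2=\sum_{i=2}^n1/i\le M$. Under the null, $\bar\chi^2$ is thus chi-squared with random degrees of freedom. These are asymptotically normal, with mean and variance asymptotic to $N$. Hence $\bar\chi^2$ is asymptotically normal with variance asymptotic to $3N$.

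We have $\|\Pi x\|^2=\max_v(2\langle x,v\rangle-\|v\|^2)$, where $v$ ranges over the cone. Choosing $v=\theta_{j:}+\Pi E_{j:}$ in each row gives

$$G_\theta:=\bar\chi^2(\theta+E)-\bar\chi^2(E)-\|\theta\|^2-2\langle\theta,E\rangle\ge0 .$$

Since $\langle\theta,E\rangle=o_{\mathbb P}(\|\theta\|^2)$, the worst-case power is at least the stated limit, up to $o(1)$.

For the converse, let $\theta$ have first row $\rho e_1$ and all other rows zero. The cone is contained in the orthogonal sum of $\mathbb Re_1$ and the corresponding cone on coordinates $2,\dots,n$. Therefore
$$\mathbb E\|\Pi(\rho e_1+Z)\|^2\le\rho^2+1+\sum_{i=2}^{n-1}\frac1i .$$
So $\mathbb EG_\theta\le1$, and $\bar\chi^2(\theta+E)=\bar\chi^2(E)+\rho^2+o_{\mathbb P}(\sqrt N)$. ∎

## B Technical Lemmas

**Lemma B.1.** *Let $F$ be twice continuously differentiable on $[0,\infty)$, with $F(0)=0$ and with $F'$ non-negative, non-decreasing and convex. Put*

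$$\psi(x):=\frac1x\int_0^x\frac{F(v)}v\,dv=\int_0^1\!\!\int_0^1F'(abx)\,da\,db .$$

*Let $\theta\ne0$ have non-increasing rows, and put $x_\theta:=\|\theta\|^2/\sum_{j,t}m_{jt}$. Then*

$$\sum_j\int_{\mathbb R}F(g_j(u))\,du\ge\frac{2\psi(x_\theta)}{x_\theta}\|\theta\|^2,$$

*with equality for a single change. If $\theta$ has at most $k$ changes, then $x_\theta\ge\|\theta\|/\sqrt k$.*

*Proof.* The function $\psi$ is non-decreasing and convex, and $x\psi(x)+x^2\psi'(x)=F(x)$. Since $m_{jt}\ge0$, we have $|g_j'|\le g_j$ almost everywhere. As distributions, $g_j-g_j''=2\sum_tm_{jt}\delta_{u_t}$. Multiply this identity by $\psi(g_j)$ and integrate by parts:

$$2\sum_tm_{jt}\psi(g_j(u_t))=\int\big\{g_j\psi(g_j)+\psi'(g_j)g_j'^2\big\}\le\int\big\{g_j\psi(g_j)+\psi'(g_j)g_j^2\big\}=\int F(g_j).$$

Sum over $j$ and apply Jensen's inequality with weights proportional to $m_{jt}$. By (6), the weighted mean of the values $g_j(u_t)$ is $x_\theta$. The sum of the left sides is therefore at least $2\psi(x_\theta)\sum m_{jt}$, which is the claimed bound. For a single change, both steps are equalities.

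Finally, $\sum m_{jt}\le\sqrt k\,\|\theta\|$ by the Cauchy–Schwarz inequality and (6). ∎

**Lemma B.2.** *Let $W\to\infty$ and $W^2=o(M)$.*

1. *Fix $C$. Uniformly over positive functions $h$ such that $\log h$ is $C$-Lipschitz, $h(u_1-v)\le e^{-v}h(u_1)$ and $h(u_{n-1}+v)\le e^{-v}h(u_{n-1})$ for $v\ge0$,*
$$\sum_tw_th(u_t)\ge(1-o(1))\int_{\mathbb R}h .$$
2. *The matrix $\sum_tw_te_te_t^\top$ has operator norm $O(W)$.*
3. *If $\Gamma$ is continuous on $[0,1]$ and $|\Gamma(x)|\le Cx$, then*
$$\frac1M\sum_{t,t'}w_tw_{t'}\Gamma(e^{-|u_t-u_{t'}|})\to\int_{\mathbb R}\Gamma(e^{-|u|})\,du .$$

*Proof.* Call $t$ interior if $2\le t\le n-2$, and put $\bar t:=\min(t,n-t)$. For interior $t$, we have $w_t=du_t/dt$. So the interval $\mathcal I_t:=[u_{t-1/2},u_{t+1/2}]$ has length $w_t(1+O(1/\bar t))$. This length is $O(1/\bar t)$ and is uniformly comparable to $w_t$.

For part 1, fix a large $t_0$. If $\bar t\ge t_0$, then $\int_{\mathcal I_t}h\le(1+O(1/t_0))\,w_th(u_t)$. The integral over the two remaining half-lines is at most $C'\{h(u_1)+h(u_{n-1})\}$, where $C'$ depends only on $C$ and $t_0$. Eventually $W\ge C'$. Now let $t_0\to\infty$.

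For part 2, comparison with $\int e^{-|u-v|}dv$ shows that $\sum_{t'\text{ interior}}w_{t'}e^{-|u-u_{t'}|}=O(1)$, uniformly in $u$. The non-zero eigenvalues in question are those of the matrix $(w_{t'}\langle e_t,e_{t'}\rangle)_{t,t'}$, whose row sums are $O(W)$.

For part 3, the terms involving an end point contribute $O(W^2)$ to the double sum. For interior $t$, the sum of $w_{t'}\Gamma(e^{-|u_t-u_{t'}|})$ over interior $t'$ is a bounded Riemann sum. It converges to the integral as $\bar t\to\infty$, uniformly in $n$. The interior weights sum to $M+O(1)$, and those with $\bar t\le t_0$ sum to $O(\log t_0)$. The claim follows. ∎

The next lemma is a moderate deviation analogue of the second order Poincaré inequality of Chatterjee (2009), and starts from the same covariance identity.

**Lemma B.3.** *Let $H$ be twice continuously differentiable, with Hessian of operator norm at most $L$ and with $\mathbb EH(Z)=0$. Put $\sigma^2:=\operatorname{Var}H(Z)$ and $\nu^2:=\mathbb E\|\nabla H(Z)\|^2$. For $|\xi|\le1/(4L)$,*

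$$\big|\log\mathbb Ee^{\xi H(Z)}-\xi^2\sigma^2/2\big|\le2L\nu^2|\xi|^3 .$$

*Proof.* Let $V(x):=\int_0^1\mathbb E\nabla H(ax+\sqrt{1-a^2}\,Z)\,da$. This field is $L$-Lipschitz, and $\mathbb E\|V(Z)\|^2\le\nu^2$. The Gaussian covariance identity states that $\operatorname{Cov}(H(Z),h(Z))=\mathbb E\langle V,\nabla h\rangle(Z)$ whenever $h$ and $\nabla h$ are square integrable.

Let $Z_\xi$ have density proportional to $e^{\xi H}$ with respect to the law of $Z$. Taking $h=H$ and then $h=e^{\xi H}$ gives

$$\sigma^2=\mathbb E\langle V,\nabla H\rangle(Z),\qquad\frac d{d\xi}\log\mathbb Ee^{\xi H(Z)}=\xi\,\mathbb E\langle V,\nabla H\rangle(Z_\xi).$$

Couple $Z_\xi$ and $Z$ so as to minimize $\omega^2:=\mathbb E\|Z_\xi-Z\|^2$. The transportation inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975) give the first two steps of

$$\omega^2\le2\,\mathrm{KL}(Z_\xi\,\|\,Z)\le\xi^2\,\mathbb E\|\nabla H(Z_\xi)\|^2\le\xi^2(\nu+L\omega)^2 .$$

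Hence $\omega\le2|\xi|\nu$ and $L\omega\le\nu$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E\langle V,\nabla H\rangle(Z_\xi)-\sigma^2\big|\le L\omega(\nu+L\omega)+\nu L\omega\le6L\nu^2|\xi| .$$
Integrating in $\xi$ completes the proof. ∎

**Lemma B.4.** *For means whose changes all lie in the blocks of Section A.1, the data $X$ can be generated from the decoupled experiment by a randomization that does not depend on the mean.*

*Proof.* It suffices to treat one row. Let $v_b$ lie in the span of $\{e_t:t\in\mathcal T_b\}$. For $b<b'$, let $t=\max\mathcal T_b$ and $t'=\min\mathcal T_{b'}$. By (5),

$$|\langle v_b,v_{b'}\rangle|=|\langle v_b,e_t\rangle\langle e_t,e_{t'}\rangle\langle e_{t'},v_{b'}\rangle|\le e^{-R(b'-b)}\|v_b\|\|v_{b'}\| .$$

By the choice of $R$, it follows that $\|\sum_bv_b\|^2\le(1+\eta)\sum_b\|v_b\|^2$. In other words, $\Sigma\preceq(1+\eta)\Sigma_0$, where $\Sigma$ is the Gram matrix of the $e_t$ in the blocks and $\Sigma_0$ is its block diagonal part. Both matrices are invertible.

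Let $m$ be the vector of strengths. By sufficiency, the original experiment is equivalent to observing $N(m,\Sigma^{-1})$. The decoupled experiment is equivalent to observing $N(m,(1+\eta)^{-1}\Sigma_0^{-1})$. The first is obtained from the second by adding independent Gaussian noise. ∎

**Lemma B.5.** *Let $1\le q\le\sqrt U$ and $\mu_l:=\mu(U,l)$.*

1. *We have $\mu_q^2=\sup_{1<\gamma\le2}\phi(\gamma)$, where $\phi(\gamma):=\frac{2\log U}\gamma-\frac{2\log q}{\gamma-1}$. In particular, $\log(U/q^2)\le\mu_q^2\le2\log U$. If $q^2=o(U)$ and $U'\asymp U$, then $\mu(U',q)\sim\mu_q\to\infty$.*
2. *For $l\le q$, we have $\mu_q\le\mu_l\le\mu_q+2\sqrt{\log(q/l)}$. Hence $\sum_{l\le q}\mu_l^2\le q(\mu_q+2)^2$ and $\sum_{l\le q}\mu_l\le q(\mu_q+2)$.*

*Proof.* With $w:=\sqrt{\log q/\log U}$, the derivative $\phi'(\gamma)$ has the sign of $w-(\gamma-1)/\gamma$. The supremum is therefore at $\gamma_0:=\min\{2,(1-w)^{-1}\}$, understood as a limit when $q=1$. Substitution gives (4). Replacing $U$ by $U'$ changes $\phi$ by $O(1)$.

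On each branch of (4), the inequality $\sqrt a-\sqrt b\le\sqrt{a-b}$ gives $\mu_l-\mu_q\le\sqrt{2\log(q/l)}$. Crossing between the branches costs at most a further factor $\sqrt2$. The bounds on the sums follow from Minkowski's inequality and $\sum_{l\le q}\log(q/l)\le q$. ∎

**Lemma B.6.** *Let $q^2=o(U)$. Consider $q$ disjoint groups of independent units, each of size $G\asymp U/q$. Under the alternative, one uniformly chosen unit in each group is non-null, independently across groups. Suppose that, when unit $i$ is non-null, its likelihood ratio $\Lambda_i$ satisfies*
$$\log\mathbb E_0\Lambda_i^\gamma\le\tfrac12\gamma(\gamma-1)(1-\varepsilon)\mu(U,q)^2\qquad\text{for }1<\gamma\le2,$$
*with $\varepsilon\in(0,1)$ fixed. Then the total variation distance between the null and the alternative tends to zero.*

*Proof.* The likelihood ratio is $\Lambda=\prod_{a\le q}\bar\Lambda_a$, where $\bar\Lambda_a$ is the average of the $\Lambda_i$ over group $a$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^\gamma\le2\sum\mathbb E|X_i|^\gamma$ for independent centered $X_i$ and $1\le\gamma\le2$. Also, $(\sqrt x-1)^2\le|x-1|^\gamma$ for $x\ge0$, and $\mathbb E_0|\Lambda_i-1|^\gamma\le2\mathbb E_0\Lambda_i^\gamma$. Thus

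$$1-\mathbb E_0\sqrt\Lambda\le\frac12\sum_a\mathbb E_0|\bar\Lambda_a-1|^\gamma\le2qG^{1-\gamma}\max_i\mathbb E_0\Lambda_i^\gamma\le C\exp\Big[\frac{\gamma(\gamma-1)}2\big\{(1-\varepsilon)\mu_q^2-\phi(\gamma)\big\}\Big].$$

Take $\gamma=\max(\gamma_0,1+\varepsilon/4)$, in the notation of the previous proof. If $\gamma=\gamma_0$, then $\phi(\gamma)=\mu_q^2$. Otherwise $w<\varepsilon/4$, and $\phi(\gamma)\ge2(1-\varepsilon/2)\log U\ge(1-\varepsilon/2)\mu_q^2$. In both cases the exponent is at most $-\varepsilon^2\mu_q^2/16\to-\infty$. So the Hellinger affinity tends to one. ∎

**Lemma B.7.** *Let $1\le l_0\le q$ be integers with $q^2=o(U)$, and let $S_1,\dots,S_U$ be statistics. Suppose each alternative $\theta$ has a set $I$ with $|I|\le q$, and numbers $d_i\ge0$ vanishing outside $I$, such that the following hold uniformly in $i$ and $\theta$.*

*(a) For all $\tau$, under the null and the alternatives, the variance of $\#\{i:S_i>\tau\}$ is at most $C$ times its mean. Moreover, $\mathbb P_\theta(S_i>\tau)\ge\mathbb P_0(S_i>\tau)$ for $i\notin I$.*

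*(b) Whenever $\tau,y\to\infty$ and both are $O(\mu_{l_0})$,*

- *$\mathbb P_0(S_i>\tau)\le e^{-(1-o(1))\tau^2/2}$;*
- *$\mathbb P_\theta(S_i>\tau)\ge e^{-(1+o(1))y^2/2}$ if $d_i>0$ and $d_i\ge\tau-y$;*
- *$\mathbb P_\theta(S_i>\tau)\to1$ if $d_i\ge\tau+y$.*

*Let $d_{(l)}$ be the $l$th largest $d_i$, and fix $\delta\in(0,1)$. There is a test whose errors tend to zero, uniformly over alternatives with $d_{(l)}\ge(1+4\delta)\mu_l$ for some $l_0\le l\le q$.*

*Proof.* Consider the levels $l\in\{l_0,2l_0,4l_0,\dots\}$ with $l\le q$. Put

$$y_l:=\min(\mu_l,\sqrt{2\log l}),\qquad\tau_l:=(1+\delta)\mu_l+y_l,\qquad a_l:=le^{-y_l^2/2}\ge1,$$

and let $Q_l:=\#\{i:S_i>\tau_l\}$. Reject if $Q_l-\mathbb E_0Q_l\ge a_l/2$ at some level.

*Type I error.* On both branches of (4), $Ue^{-(\mu_l+y_l)^2/2}=a_l^2$. Also $(\mu_l+y_l)^2+2\delta\mu_l^2\le\tau_l^2\le9\mu_l^2$. By (b), for large $n$ and all levels,

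$$\pi_l:=\max_i\mathbb P_0(S_i>\tau_l)\le U^{-1}a_l^2e^{-\delta\mu_l^2/2}.$$

By Chebyshev's inequality and (a), the Type I error is at most
$$4C\sum_le^{-\delta\mu_l^2/2}\le4C\sum_l(l^2/U)^{\delta/2}=O\big((q^2/U)^{\delta/2}\big)\to0 .$$

*Type II error.* Round the given index down to a level $l$. This increases $\mu_l$ by at most $2$, so $d_{(l)}\ge(1+3\delta)\mu_l$ for large $n$.

If $y_l\le\delta\mu_l$, then $a_l=1$, $\mathbb E_0Q_l\to0$ and $d_{(1)}\ge\tau_l+\delta\mu_l$. By (b), $Q_l\ge1$ with probability tending to one, and the test rejects.

If $y_l>\delta\mu_l$, put $y:=(1-\delta/2)y_l\to\infty$. Then $d_{(l)}\ge\tau_l-y$. By (a) and (b),

$$\Delta:=\mathbb E_\theta Q_l-\mathbb E_0Q_l\ge le^{-(1+o(1))y^2/2}-q\pi_l .$$

The first term is of larger order than $a_l$, while $q\pi_l\le\sqrt{U\pi_l}=o(a_l)$. So $\Delta/a_l\to\infty$. Finally, $\operatorname{Var}_\theta Q_l\le C(\Delta+U\pi_l)=o(\Delta^2)$, and Chebyshev's inequality completes the proof. ∎
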